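\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\Sp}{\operatorname{Sparse}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\blk}{\operatorname{blkdiag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{\bf On the Solvability of Sparse Riccati Equations\\ via Separable Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study static state feedback with a prescribed sparsity pattern and a positive definite quadratic cost. A Riccati equation for this problem has been in use since the 1980s, but the question of when it has a solution has remained open. We prove that a Lyapunov matrix of a given sparsity guarantees a solution, for all plants, if and only if the two patterns satisfy sparsity invariance. In that case, every positive semidefinite solution gives a stabilizing sparse gain whose cost is at most the value of the associated convex restriction. This gain can outperform the controller of the restriction by an arbitrarily large factor. In discrete time, existence and the cost bound extend to slack-variable restrictions with dense Lyapunov matrices. Deciding solvability for a single plant is NP-hard, but we give exact conditions for two classes of locally actuated plants. Finally, we consider network families specified by loose bounds on link magnitudes, with arbitrary signs and arbitrary additional damping. If every member is stabilizable, then linear programming finds one decentralized pattern for which every member has a separable Lyapunov function and a solvable Riccati equation.
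\end{abstract}

\section{Introduction}
Power grids, vehicle formations and flexible structures are regulated by many controllers, each of which reads only part of the state. Without such information constraints, linear quadratic design rests on an equivalence between three properties: stabilizability of the plant, feasibility of a linear matrix inequality (LMI), and solvability of a Riccati equation. It is natural to ask how much of this theory survives when the gain must be sparse.

The equivalence cannot be expected to survive intact, since static stabilization from partial measurements is NP-hard \cite{lofberg}. Quadratic invariance identifies tractable cases for dynamic controllers \cite{qi}. For static ones, the main tools are local optimization \cite{lin} and \emph{convex restrictions}. The restriction of \cite{gbp} uses a block-diagonal Lyapunov matrix. Furieri, Zheng, Papachristodoulou and Kamgarpour \cite{source} characterized the admissible patterns through \emph{sparsity invariance} and related feasibility to separable Lyapunov functions. They asked for classes beyond positive systems on which separability is lossless, and for a way of choosing the patterns of the gain and of the Lyapunov matrix together. Other works impose the structure on a possibly nonsymmetric factor instead \cite{extended,ferrante,si}, and Lee \cite{lee} has determined the largest such structures that preserve convexity.

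A second line of work modifies the Riccati equation by deleting the forbidden entries of the gain. This equation goes back to Geromel and coauthors \cite{geromel,gp}. In discrete time it underlies the one-step design method \cite{viegas}, and in continuous time it is the basis of the structured learning scheme of Mukherjee and Vu \cite{mv}. The latter authors assume that a solution exists, and state as an open question which conditions on the structure are necessary and sufficient for this. We are not aware of an earlier result that derives existence or performance from the convex restrictions above.

This paper connects the two lines of work. First, we show in Section~\ref{s:main} that sparsity invariance is exactly the condition under which a structured Lyapunov function guarantees solvability. Every positive semidefinite solution then meets the cost bound of the convex restriction. Second, we show in Section~\ref{s:exact} that solvability is NP-hard to decide, and we give necessary and sufficient conditions in three settings. One of them covers undamped mechanical networks with velocity feedback, where the convex restriction is infeasible. Third, we extend the guarantee in discrete time to the largest slack-variable restrictions (Section~\ref{s:dt}). Fourth, we answer both questions of \cite{source} for families of networks that are given by loose magnitude bounds and are closed under sign changes and added damping (Section~\ref{s:opt}). For these families, the classical three-way equivalence holds with a decentralized gain. Section~\ref{s:net} applies the results to mesh networks.

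\section{Preliminaries}
We first fix notation and recall the convex restrictions of \cite{source}. We then define the sparse Riccati equation.

\subsection{Notation and sparsity structures}
For a binary matrix $T$, let $\Sp(T)$ be the space of real matrices that vanish wherever $T$ does. Products of binary matrices are Boolean, and inequalities between them are entrywise. We write $\langle F,G\rangle=\Tr(F^\tr G)$, use $\circ$ for the entrywise product, and denote the standard basis vectors by $e_i$. Throughout, $T\in\{0,1\}^{m\times n}$, and $R\in\{0,1\}^{n\times n}$ is symmetric with $R\ge I$.

\subsection{Problem statement}
The plant is
\[
\dot x=Ax+Bu+Hw,\qquad z=Cx+Du,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .
\]
\emph{We assume throughout that $[C\ \ D]$ has full column rank.} By \emph{unit weights} we mean $z=(x,u)$. Put $A_K=A+BK$ and $C_K=C+DK$. Then $C_K^\tr C_K\succeq qI$ for some $q>0$ independent of $K$. Define
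\[
\mathcal L_K(P)=A_K^\tr P+PA_K+C_K^\tr C_K .
\]
If $A_K$ is Hurwitz, the squared $\mathcal H_2$ norm from $w$ to $z$ is $J(K)=\Tr(H^\tr PH)$, where $\mathcal L_K(P)=0$. The goal is to find a stabilizing $K\in\Sp(S)$ with small $J(K)$, for a given pattern $S$.

The convex program $\mathcal P_{T,R}$ of \cite{source} minimizes
\[
f(X,Y,Z)=\Tr(CXC^\tr+DYC^\tr+CY^\tr D^\tr+DZD^\tr)
\]
over $Y\in\Sp(T)$, $X\in\Sp(R)$ and $Z$, subject to
\[
X\succ0,\qquad \begin{bmatrix}Z&Y\\Y^\tr&X\end{bmatrix}\succeq0,\qquad AX+XA^\tr+BY+Y^\tr B^\tr+HH^\tr\prec0 .
\]
It returns the gain $YX^{-1}$. The Lyapunov function $x^\tr X^{-1}x$ separates over the connected components of the graph of $R$. Sparsity invariance is the condition $TR^{n-1}\le S$ \cite[Theorem 1]{source}. Replacing $T$ by $TR^{n-1}$ only enlarges the feasible set, so it suffices to consider pairs with $T\le S$ and
\begin{equation}\label{eq:si}
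TR\le T .
\end{equation}

\subsection{The sparse Riccati equation}
For symmetric $P$, let $\kappa(P)$ minimize the strictly convex quadratic $\Tr\mathcal L_K(P)$ over $K\in\Sp(T)$. Thus $\kappa(P)$ is the unique $K\in\Sp(T)$ with
\begin{equation}\label{eq:orth}
\langle B^\tr P+D^\tr C_K,\,L\rangle=0\qquad\text{for all }L\in\Sp(T),
\end{equation}
and $\kappa$ is affine. The \emph{sparse Riccati equation} is
\begin{equation}\label{eq:sre}
\boxed{\ \mathcal L_{\kappa(P)}(P)=0,\qquad P\succeq0.\ }
\end{equation}
If $C^\tr D=0$ and $U=D^\tr D$ is diagonal, then $\kappa(P)=-T\circ(U^{-1}B^\tr P)$ and \eqref{eq:sre} is the equation of \cite{mv},
\[
A^\tr P+PA+C^\tr C-PBU^{-1}B^\tr P+L^\tr UL=0,\qquad L=U^{-1}B^\tr P+\kappa(P).
\]
Every solution yields a stabilizing gain $K=\kappa(P)$. Indeed, $A_Kx=\lambda x$ with $x\neq0$ gives $2\operatorname{Re}\lambda\;x^*Px=-\|C_Kx\|^2<0$. The difficulty is existence. The gain $\kappa(P)$ need not minimize $\mathcal L_K(P)$ in the semidefinite order, so the usual monotonicity arguments are unavailable. We address two questions:
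\begin{enumerate}
\item When is \eqref{eq:sre} solvable, and how good is the resulting gain?
\item When does ordinary stabilizability suffice, and how should $T$ and $R$ then be chosen?
\end{enumerate}

\section{Solvability Based on Separable Lyapunov Functions}
We start from the general existence theorem. We then discuss exact conditions and the discrete-time case.

\subsection{Sparsity invariance for Riccati equations}\label{s:main}

\begin{theorem}\label{th:main}
Fix $T$ and $R$, and consider the following statements.
\begin{enumerate}
\item $TR\le T$.
\item Equation \eqref{eq:sre} is solvable for every plant that admits $\hat K\in\Sp(T)$ and $\hat P\in\Sp(R)$ with $\hat P\succ0$ and $A_{\hat K}^\tr\hat P+\hat PA_{\hat K}\prec0$.
\item Whenever $\mathcal P_{T,R}$ is feasible, \eqref{eq:sre} is solvable. Moreover, every solution $P$ and every feasible point $(X,Y,Z)$ satisfy
\begin{equation}\label{eq:bound}
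J(\kappa(P))+\big\|D(\kappa(P)-YX^{-1})X^{1/2}\big\|_F^2<f(X,Y,Z).
\end{equation}
\end{enumerate}
Then $1)\Leftrightarrow2)\Rightarrow3)$.
\end{theorem}

The proof uses two lemmas. The first starts from the completion of squares familiar from policy iteration \cite{kleinman}. Sparsity leaves cross terms in this identity, and the point is that a separable weight annihilates them.

\begin{lemma}\label{le:id}
Let $X$ be symmetric with $\Sp(T)X\subseteq\Sp(T)$, and let $\hat K\in\Sp(T)$. Put
\[
W=-(A_{\hat K}X+XA_{\hat K}^\tr),\qquad v=\Tr(C_{\hat K}XC_{\hat K}^\tr).
\]
Then, for every symmetric $P$ and with $\Delta=\hat K-\kappa(P)$,
\begin{equation}\label{eq:id}
\langle X,\mathcal L_{\kappa(P)}(P)\rangle+\langle W,P\rangle+\Tr(D\Delta X\Delta^\tr D^\tr)=v .
\end{equation}
\end{lemma}
\begin{proof}
Let $K=\kappa(P)$ and $E=B^\tr P+D^\tr C_K$. Expanding gives
\[
\mathcal L_{\hat K}(P)=\mathcal L_K(P)+\Delta^\tr E+E^\tr\Delta+\Delta^\tr D^\tr D\Delta .
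\]
Take the inner product with $X$. The left side becomes $v-\langle W,P\rangle$. The cross terms give $2\langle E,\Delta X\rangle$, which vanishes by \eqref{eq:orth} because $\Delta X\in\Sp(T)$.
\end{proof}

\begin{lemma}\label{le:ex}
If $X\succ0$ and $W\succ0$ in Lemma~\ref{le:id}, then \eqref{eq:sre} is solvable.
\end{lemma}
\begin{proof}
Consider $\dot P=F(P)$, where $F(P)=\mathcal L_{\kappa(P)}(P)$ is polynomial in $P$. Along a solution, put $K(t)=\kappa(P(t))$ and let $\Psi$ be the transition matrix of $A_{K(t)}^\tr$. Then
\[
P(t)=\Psi(t,0)P(0)\Psi(t,0)^\tr+\int_0^t\Psi(t,s)C_{K(s)}^\tr C_{K(s)}\Psi(t,s)^\tr\,ds,
\]
so positive semidefiniteness is preserved. Choose $\mu>0$ with $W\succeq\mu X$. For $P\succeq0$, identity \eqref{eq:id} gives $\frac{d}{dt}\langle X,P\rangle\le v-\mu\langle X,P\rangle$. Hence the compact convex set
\[
\Omega=\{P\succeq0:\langle X,P\rangle\le v/\mu\}
\]
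is forward invariant, and the flow $\phi_t$ is defined on it for all $t\ge0$. By Brouwer's theorem, $\phi_{1/k}$ has a fixed point $P_k\in\Omega$ for every $k\ge1$. Then $k\int_0^{1/k}F(\phi_s(P_k))\,ds=0$. Every limit point $P$ of $(P_k)$ therefore satisfies $F(P)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Under 1), right multiplication by an invertible matrix in $\Sp(R)$ maps $\Sp(T)$ injectively into itself. It is therefore onto, and the inverse matrix also preserves $\Sp(T)$.

$1)\Rightarrow2)$: Apply Lemma~\ref{le:ex} with $X=\hat P^{-1}$.

$1)\Rightarrow3)$: Take $\hat K=YX^{-1}\in\Sp(T)$. Feasibility gives $W\succ HH^\tr$ and $v\le f(X,Y,Z)$. Lemma~\ref{le:ex} gives a solution. Any solution $P$ is nonzero, so $\langle W,P\rangle>\Tr(H^\tr PH)=J(\kappa(P))$. Now \eqref{eq:id} gives \eqref{eq:bound}.

$2)\Rightarrow1)$: Suppose that 1) fails. After relabelling, $T_{11}=R_{12}=1$ and $T_{12}=0$. Take unit weights and
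\[
A=\blk\left(\begin{bmatrix}-1&1\\0&0\end{bmatrix},-I\right),\qquad B=e_2e_1^\tr .
\]
The gain $\hat K=-e_1e_1^\tr$ makes both diagonal blocks Hurwitz. It thus admits a Lyapunov matrix $\blk(\hat P_1,I)\in\Sp(R)$.

Suppose that $P$ solves \eqref{eq:sre}, and let $K=-T\circ(B^\tr P)$. Then $Ke_2=0$ and $A_Ke_2=e_1$, so entry $(2,2)$ of the equation reads $2P_{12}+1=0$. Hence $K_{11}=1/2$. The span of $e_1,e_2$ is invariant under $A_K$, which acts on it with determinant $-1/2$. This contradicts stability.
\end{proof}

Equation \eqref{eq:sre} contains neither $R$ nor $H$. One gain therefore satisfies \eqref{eq:bound} for all $R$ obeying \eqref{eq:si} and all disturbance matrices simultaneously. If the value of the restriction equals the optimal cost over $\Sp(T)$, this gain is globally optimal in $\Sp(T)$. Otherwise, the improvement over the restriction can be very large.

\begin{example}[Unbounded Improvement]\label{ex:osc}
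Take unit weights, $0<\epsilon\le1/2$, and
\[
A=\begin{bmatrix}0&-1\\1&-\epsilon\end{bmatrix},\quad B=e_1,\quad H=I,\quad S=[1\ \ 0],\quad K=[-k\ \ 0].
\]
A stable $A_K$ has an eigenvalue with $|\operatorname{Re}\lambda|\le(k+\epsilon)/2$, so $J(K)\ge1/(k+\epsilon)$. The choice $T=0$ thus costs at least $1/\epsilon$.

The only other sparsity-invariant choice is $T=S$, $R=I$. Write $X=\operatorname{diag}(x_1,x_2)$, $r=2kx_1-1$ and $s=2\epsilon x_2-1$. The Lyapunov inequality says that $r,s>0$ and $(x_1-x_2)^2<rs$. Taking $k=\epsilon$ and $x_1=x_2\downarrow1/(2\epsilon)$ shows that the optimal value is at most $1/\epsilon+\epsilon/2$. On the other hand, for $k\ge\epsilon/2$,
\[
f\ge x_1+x_2+k^2x_1\ge\frac{1+s}{\epsilon}-\sqrt{rs}+\frac{k(1+r)}2\ge\frac1\epsilon+\frac k2 .
\]
Every point within $\epsilon/2$ of optimality therefore has $k\le2\epsilon$. Its \emph{actual} cost is at least $1/(3\epsilon)$.

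For $T=S$, equation \eqref{eq:sre} is solvable by Theorem~\ref{th:main}, and it reads
\[
k=P_{11},\qquad k^2=1+2P_{12},\qquad 2P_{12}+2\epsilon P_{22}=1,\qquad P_{22}=k+(k+\epsilon)P_{12}.
\]
Thus $P_{12}\le1/2$ and $k\le\sqrt2$, and the Riccati gain has cost $\Tr P<4$ for every $\epsilon$.
\end{example}

\subsection{Exact conditions for solvability}\label{s:exact}
Theorem~\ref{th:main} is exact at the level of patterns. For individual plants, no efficient exact test exists unless P${}={}$NP. The remaining proofs are given in the Appendix.

\begin{proposition}\label{pr:np}
Deciding whether \eqref{eq:sre} is solvable is NP-hard. This holds even with unit weights, one measured state per input, and a known stabilizing gain in $\Sp(T)$.
\end{proposition}

Exact conditions are available for two classes of \emph{locally actuated} plants. By this we mean that $B^\tr\in\Sp(T)$, so that each input measures the states on which it acts directly.

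\begin{theorem}\label{th:local}
Let $B^\tr\in\Sp(T)$.
\begin{enumerate}
\item Suppose that $TR\le T$, and that the non-strict inequality
\[
AX+XA^\tr+BY+Y^\tr B^\tr\preceq0
\]
holds for some $X\succ0$ in $\Sp(R)$ and $Y\in\Sp(T)$. Then \eqref{eq:sre} is solvable if and only if $(A,B)$ is stabilizable.
\item Split $x=(x_1,x_2)$, where $x_2$ collects the states that no input measures. Suppose that $B=[B_1^\tr\ \ 0]^\tr$ with $B_1$ of full row rank, and that $A_{22}$ has no eigenvalue on the imaginary axis. Let $R$ be block-diagonal, with the identity on $x_1$ and a full block on $x_2$. Then the following are equivalent: \eqref{eq:sre} is solvable for all weights $(C,D)$; $A_{22}$ is Hurwitz; $\mathcal P_{T,R}$ is feasible.
\end{enumerate}
\end{theorem}

Part 1) reaches plants for which $\mathcal P_{T,R}$ is infeasible, such as Example~\ref{ex:osc} with $\epsilon=0$. In particular, suppose that the open-loop system has a nonincreasing energy given by a positive diagonal quadratic form. Then the classical solvability condition holds unchanged for \emph{every} pattern with local actuation.

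For an arbitrary pattern, feasibility of $\mathcal P_{T,R}$ becomes necessary once we ask for a guarantee that is independent of self-loops and coupling strengths. Call the following entries \emph{adjustable}: the diagonal entries of $A$, the nonzero entries $A_{ic}$ with $R_{ic}=0$, and the nonzero entries $B_{ij}$ with $T_{ji}=0$. A \emph{reweighting} of $(A,B)$ assigns arbitrary real values to these entries and keeps the others.

\begin{proposition}\label{pr:rew}
Let $TR\le T$. The following are equivalent: every reweighting of $(A,B)$ is stabilizable; $\mathcal P_{T,R}$ is feasible for every reweighting; \eqref{eq:sre} is solvable for every reweighting.
\end{proposition}

\subsection{Discrete time and dense Lyapunov matrices}\label{s:dt}
Consider now $x_{t+1}=Ax_t+Bu_t+Hw_t$, with $J$ the discrete-time squared $\mathcal H_2$ norm. Let $\mathcal K$ be any subspace of gains, and fix $\Gamma$ with $\Gamma+\Gamma^\tr\succ0$. For $P\succeq0$, define $K=\kappa_d(P)\in\mathcal K$ and the Riccati map $\mathcal R$ by
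\begin{equation}\label{eq:orthd}
\langle B^\tr PA_K+D^\tr C_K,\,L\Gamma\rangle=0\quad\text{for all }L\in\mathcal K,\qquad
\mathcal R(P)=A_K^\tr PA_K+C_K^\tr C_K .
\end{equation}
The linear system for $K$ is nonsingular, because $\langle(B^\tr PB+D^\tr D)L,L\Gamma\rangle>0$ for $L\ne0$. Hence $\kappa_d$ is well defined and continuous. For $\mathcal K=\Sp(T)$ and $\Gamma=I$, iterating $\mathcal R$ is the one-step method \cite{viegas}.

\begin{theorem}\label{th:dt}
Suppose that symmetric $X,Z$ and matrices $G,Y$ satisfy $\mathcal KG\subseteq\mathcal K\Gamma$, $Y\in\mathcal K\Gamma$ and
\begin{equation}\label{eq:slack}
\begin{bmatrix}X-HH^\tr&AG+BY\\(AG+BY)^\tr&G+G^\tr-X\end{bmatrix}\succ0,\qquad
\begin{bmatrix}Z&CG+DY\\(CG+DY)^\tr&G+G^\tr-X\end{bmatrix}\succeq0 .
\end{equation}
\begin{enumerate}
\item $\mathcal R$ has a fixed point $P\succeq0$. For every such point, $\kappa_d(P)$ is stabilizing and $J(\kappa_d(P))\le\Tr Z$.
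\item The sequence $P_0=0$, $P_{t+1}=\mathcal R(P_t)$ is bounded. Put $K_t=\kappa_d(P_t)$. For all large $N$, repeating the gains $K_{N-1},\dots,K_0$ periodically stabilizes the plant. Under unit white noise, the average variance of $z$ is then at most $\Tr Z+O(1/N)$.
\end{enumerate}
\end{theorem}

The inequalities \eqref{eq:slack} are the extended $\mathcal H_2$ conditions of \cite{extended}, and $X$ is unstructured. By \cite[Proposition 4.1]{lee}, the hypothesis on $G$ covers every linear space of slack matrices containing $\Gamma$ for which the substitution $Y=KG$ gives a convex set. One Riccati equation thus meets the bounds of all these restrictions at once.

\section{Optimized Patterns for Families of Networks}\label{s:opt}
We now choose $T$ and $R$ jointly. Write $M=[A\ \ B]$, so that column $c\le n$ belongs to state $c$ and column $n+j$ to input $j$. Let $\mathcal F$ be the family of all plants with
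\begin{equation}\label{eq:fam}
A_{ii}\le a_i,\qquad \underline m_{ic}\le|M_{ic}|\le\overline m_{ic}\quad(c\ne i),
\end{equation}
where the given finite bounds satisfy $0\le2\underline m_{ic}\le\overline m_{ic}$. Thus signs are unspecified, magnitudes are specified to within a factor of two at best, and each node may have additional damping. The link $c\to i$ is \emph{reliable} if $\underline m_{ic}>0$. The controller may depend on the actual member of $\mathcal F$, but the patterns may not.

Put $\gamma_{ii}=-a_i$ and $\gamma_{ic}=\underline m_{ic}$ for $c\ne i$. To each pair $(i,c)$ we associate the inequality
\begin{equation}\label{eq:ineq}
\gamma_{ic}\,\xi_i\le\sum_{k\ne i,c}\overline m_{kc}\,\xi_k,\qquad \xi\in\mathbb R^n .
\end{equation}
The following procedure grows a set $\mathcal D$ of states, starting from $\mathcal D=\emptyset$. A pair $(i,c)$ is \emph{active} if $i\notin\mathcal D$ and either $c=i$, $c\in\mathcal D$, or $c>n$.

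\emph{Step 1:} Form the cone of vectors $\xi\ge0$ that vanish on $\mathcal D$ and satisfy \eqref{eq:ineq} for all active pairs. Let $\mathcal N$ be the set of $i\notin\mathcal D$ such that $\xi_i=0$ throughout this cone. If $\mathcal N$ is empty, the procedure fails.

\emph{Step 2:} Call an active pair \emph{usable} if $i\in\mathcal N$, $\gamma_{ic}>0$, and $\overline m_{kc}=0$ for all $k\notin\mathcal D\cup\mathcal N$. With $\xi_{\mathcal D}=0$, write its inequality as $g_{ic}^\tr\xi_{\mathcal N}\le0$. Find a vertex of
\begin{equation}\label{eq:lp}
\Big\{y\ge0:\ \sum_{(i,c)\text{ usable}}y_{ic}\,g_{ic}=\mathbf 1\Big\}.
\end{equation}
We prove in the Appendix that a vertex exists, and that it has exactly one positive entry $y_{ic}$ for each $i\in\mathcal N$. Call this $c$ the \emph{parent} of $i$. Add $\mathcal N$ to $\mathcal D$, and return to Step 1 if states remain.

\emph{Step 3:} Following parents from any state leads to a \emph{root}, which is an input or a state that is its own parent. Set $R_{ik}=1$ exactly when $i$ and $k$ have the same root. Set $T_{ji}=1$ exactly when the root of $i$ is input $j$.

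Step 1 is a single linear program: maximize $\sum_i s_i$ subject to $0\le s\le\mathbf 1$ and $s\le\xi$, with $\xi$ in the cone. The procedure therefore solves at most $2n$ linear programs of polynomial size.

\begin{theorem}\label{th:fam}
Let $\mathcal F$ be given by \eqref{eq:fam}. Suppose that $S_{ji}=1$ whenever state $i$ can be reached from input $j$ along reliable links. The following statements are equivalent.
\begin{enumerate}
\item Every plant in $\mathcal F$ is stabilizable by unconstrained state feedback.
\item The procedure does not fail.
\item There are $T\le S$ and $R$ with $TR\le T$ such that $\mathcal P_{T,R}$ is feasible for every plant in $\mathcal F$.
\item There is $T\le S$ such that \eqref{eq:sre} is solvable for every plant in $\mathcal F$.
\end{enumerate}
In 3) and 4) one can take the output of the procedure, in which each state is measured by at most one input.
\end{theorem}

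The hypothesis on $S$ always holds for the full pattern. Hence, if centralized controllers can stabilize the whole family, so can decentralized static controllers with at most $n$ nonzero gains and separable Lyapunov functions.

Theorem~\ref{th:fam} joins two classical theories. For $B=0$ and no reliable links it returns $R=I$, and it recovers the diagonal Lyapunov functions of stable positive systems \cite{rantzer}. At the other extreme, suppose that all links present are reliable, and that the inputs act on single nodes which form a zero forcing set. Then 1) holds whatever the bounds \cite{zf,td}, so these strongly structurally controllable networks always admit a decentralized convex design. Sufficient structural conditions for decentralized stabilization are classical \cite{siljak}. What is new here is the exact equivalence with centralized stabilizability. The inequalities \eqref{eq:ineq} are modelled on the Camion--Hoffman theorem \cite{ch}, and Step 2 uses a standard property of Leontief substitution systems \cite{veinott}.

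\section{Network Examples}\label{s:net}
The following alternative, which is also used in the Appendix, lets us check feasibility by hand.

\begin{lemma}\label{le:alt}
If $\mathcal P_{T,R}$ is infeasible, there is a nonzero $\Sigma\succeq0$ such that
\begin{enumerate}
\item[(a)] $(\Sigma A)_{ii}\ge0$ for all $i$;
\item[(b)] $(\Sigma B)_{ij}=0$ whenever $T_{ji}=1$;
\item[(c)] $(\Sigma A)_{ic}=0$ whenever $R_{ic}=1$ and $\Sigma_{cc}=0$.
\end{enumerate}
\end{lemma}

Consider first the mesh of unstable second-order nodes studied numerically in \cite{source}, now with arbitrary real coupling weights:
\[
\dot x_i=\begin{bmatrix}1&1\\1&2\end{bmatrix}x_i+\sum_{j\ne i}\alpha_{ij}x_j+\begin{bmatrix}0\\1\end{bmatrix}(u_i+w_i).
\]
Let each node measure its own state and the complete states of any set of other nodes. Let the blocks of $R$ be the nodes. By (b), the rows of $\Sigma$ belonging to second components vanish. By (c), so do the rows belonging to first components. Thus $\mathcal P_{T,R}$ is feasible, and \eqref{eq:sre} is solvable for every network size, coupling and information pattern of this kind.

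Next, take an $N\times N$ mesh of scalar nodes with arbitrary self-loops, arbitrary vertical weights and nonzero horizontal weights. Actuate only the first column, let each input measure its own row, and let the rows be the blocks of $R$. Condition (b) makes $\Sigma$ vanish on the first column of the mesh, and (c) propagates this one column at a time. Hence \eqref{eq:sre} is solvable with $N^2$ gains, whereas a centralized controller has $N^3$. No diagonal Lyapunov function exists if an unactuated node has a nonnegative self-loop.

Finally, take an undamped mechanical network $\Lambda\ddot p+\Theta p=B_0u$, with $\Lambda\succ0$ diagonal and $\Theta\succ0$. Let each input measure only velocities, including those of the masses that it drives. Then $\mathcal P_{T,R}$ is infeasible for every $R$ satisfying \eqref{eq:si}, because the position block of $AX+BY$ vanishes. However, $X=\blk(\Theta^{-1},\Lambda^{-1})$ and $Y=0$ satisfy the non-strict inequality of Theorem~\ref{th:local}. So \eqref{eq:sre} is solvable exactly when the network is stabilizable.

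\section{Conclusions}
Sparsity invariance was introduced to make a change of variables convex. We have shown that it is also the exact condition under which a structured Lyapunov function guarantees a solution of the sparse Riccati equation. For the network families of Section~\ref{s:opt}, solvability for a suitable pattern is equivalent to ordinary stabilizability.

Our cost bounds are relative to convex restrictions, and not to the best sparse gain. We have also not proved that solutions are unique, that the Riccati recursion converges, or that a solution can be computed in polynomial time when the restriction is feasible. These are natural questions for future work.

\section*{Appendix}
\subsection*{A. Proof of Proposition~\ref{pr:np}}
We reduce from the NP-complete problem \textsc{Partition} \cite{gj}: given positive integers $b_1,\dots,b_N$ with $N\ge2$, decide whether $\sum_i b_i\sigma_i=0$ for some signs $\sigma_i$. Take unit weights and the plant
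\[
\dot p_i=v_i+\eta,\qquad \dot q_i=-u_i+\tfrac12r_i,\qquad \dot r_i=u_i-r_i,\qquad \dot\eta=-\eta+2\sum_i b_ir_i .
\]
The admissible feedback laws are $u_i=\sigma_ip_i$ and $v_i=\tau_iq_i$, with real $\sigma_i,\tau_i$.

Suppose that input $j$ measures state $k$. Since $Ae_k=0$, entry $(k,k)$ of $\mathcal L_K(P)=0$ reads
\[
2K_{jk}(B^\tr P)_{jk}+1+K_{jk}^2=0 .
\]
Given this equation, $K_{jk}=-(B^\tr P)_{jk}$ is equivalent to $K_{jk}^2=1$. So \eqref{eq:sre} is solvable if and only if some choice $\sigma_i,\tau_i\in\{\pm1\}$ is stabilizing.

Put $\pi_i=\sigma_i\tau_i$ and $d_\pi(s)=s^3+s^2+\pi s+\pi/2$. Subsystem $i$ has characteristic polynomial $d_{\pi_i}$, and its transfer function from $\eta$ to $r_i$ is $\sigma_is/d_{\pi_i}$. The closed-loop polynomial is therefore
\[
\chi(s)=\Big(s+1-2s\sum_i\frac{b_i\sigma_i}{d_{\pi_i}(s)}\Big)\prod_i d_{\pi_i}(s).
\]
Consider sign choices. If exactly one $\pi_i$ equals $-1$, then $\chi(0)<0$. If at least two do, then $\chi$ is divisible by $d_{-1}$, which has a positive root. Stability thus requires all $\pi_i=1$. In that case, with $t=\sum_i b_i\sigma_i$,
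\[
\chi(s)=d_1(s)^{N-1}\big(s^4+2s^3+2s^2+(\tfrac32-2t)s+\tfrac12\big).
\]
The polynomial $d_1$ is Hurwitz. By the Routh criterion, the quartic is Hurwitz exactly when $|2t+\frac12|<\sqrt2$. For integer $t$ this means $t=0$, which completes the reduction. A stabilizing gain is always available: choose nonzero rationals $\sigma_i$ with $t=0$, and set $\tau_i=1/\sigma_i$. \qed

\subsection*{B. Proof of Theorem~\ref{th:local}}
1) Solvability implies stabilizability. Conversely, let $(A,B)$ be stabilizable and put $\hat K=YX^{-1}$. For $\delta>0$, Lemma~\ref{le:ex} applies to $A-\delta I$. It gives $P_\delta\succeq0$ and $K_\delta=\kappa(P_\delta)$ with $\mathcal L_{K_\delta}(P_\delta)=2\delta P_\delta$. Identity \eqref{eq:id} for the shifted plant gives $\|D(\hat K-K_\delta)X^{1/2}\|_F^2\le v$, so $K_\delta$ is bounded.

If $P_\delta$ is bounded along some sequence $\delta\to0$, a limit point solves \eqref{eq:sre}. Otherwise, pass to a sequence $\delta\to0$ along which $\Tr P_\delta\to\infty$, $K_\delta\to K$ and $P_\delta/\Tr P_\delta\to\Sigma$. Then $\Sigma\succeq0$, $\Tr\Sigma=1$ and $A_K^\tr\Sigma+\Sigma A_K=0$. Taking $L=B^\tr$ in \eqref{eq:orth} and dividing by $\Tr P_\delta$ gives $\Tr(B^\tr\Sigma B)=0$, so $\Sigma B=0$. It follows that $A_F^\tr\Sigma+\Sigma A_F=0$ for every gain $F$. A stabilizing $F$ forces $\Sigma=0$, a contradiction.

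2) Since $A_{22}$ has no imaginary eigenvalue, there is a symmetric $X_2$ with $A_{22}X_2+X_2A_{22}^\tr\prec0$. Take $X=\blk(I,X_2)$ and $\hat K=-tB^\tr$. Then $LX=L$ for all $L\in\Sp(T)$. Moreover, $W=2tBB^\tr-AX-XA^\tr$ is positive definite for large $t$, by a Schur complement.

If $A_{22}$ is Hurwitz, then $X\succ0$. A multiple of $(X,\hat KX)$ gives a feasible point of $\mathcal P_{T,R}$. Feasibility in turn gives solvability for all weights, by Theorem~\ref{th:main}.

If $A_{22}$ is not Hurwitz, then $X_2$ has a negative eigenvalue. Take $C^\tr D=0$ and $D^\tr D=I$, and choose $C^\tr C\succ0$ so that $v=\langle X,C^\tr C\rangle+t^2\|B\|_F^2<0$. For a solution $P$, the left side of \eqref{eq:id} would be $\langle W,P\rangle+\|\Delta\|_F^2\ge0$. So there is no solution for these weights. \qed

\subsection*{C. Proof of Theorem~\ref{th:dt}}
By \eqref{eq:slack}, $X\succ0$. Choose $\mu\in(0,1)$ such that the first matrix in \eqref{eq:slack} dominates $\blk(\mu X,0)$. Fix $P\succeq0$, and put $K=\kappa_d(P)$ and $V=Y-KG\in\mathcal K\Gamma$. Congruence of the two inequalities with $[I\ \ {-A_K}]$ and $[I\ \ {-C_K}]$, respectively, gives
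\begin{align*}
A_KXA_K^\tr+BVA_K^\tr+A_KV^\tr B^\tr+HH^\tr&\preceq(1-\mu)X,\\
C_KXC_K^\tr+DVC_K^\tr+C_KV^\tr D^\tr&\preceq Z .
\end{align*}
Pair the first inequality with $P$, pair the second with $I$, and add. The terms in $V$ sum to $2\langle B^\tr PA_K+D^\tr C_K,V\rangle$, which vanishes by \eqref{eq:orthd}. Hence
\begin{equation}\label{eq:drift}
\langle X,\mathcal R(P)\rangle+\Tr(H^\tr PH)\le(1-\mu)\langle X,P\rangle+\Tr Z .
\end{equation}
So $\mathcal R$ maps the compact convex set $\{P\succeq0:\langle X,P\rangle\le\Tr Z/\mu\}$ into itself. This proves that $(P_t)$ is bounded and, by Brouwer's theorem, that a fixed point exists. At any fixed point $P\succeq0$, the matrix $A_K$ is Schur stable because $C_K^\tr C_K\succ0$, and \eqref{eq:drift} gives the cost bound.

For the periodic controller, summing \eqref{eq:drift} gives $\sum_{t<N}\Tr(H^\tr P_tH)\le N\Tr Z$. Choose $c>q$ with $qI\preceq P_t\preceq cI$ for $t\ge1$. Then $A_{K_t}^\tr P_tA_{K_t}\preceq(1-q/c)P_{t+1}$. Hence $\Phi_t=A_{K_0}\cdots A_{K_{t-1}}$ decays exponentially in $t$. The transition matrix over one period is $\Phi_N$, and $\|\Phi_N\|\le1/2$ for large $N$.

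The periodic cost-to-go matrices are $\tilde P_t=P_t+\Phi_t^\tr\tilde P_0\Phi_t$, where $\tilde P_N=\tilde P_0$. Thus $\|\tilde P_0\|\le2c$, and the average variance is
\[
\frac1N\sum_{t<N}\Tr(H^\tr\tilde P_tH)\le\Tr Z+\frac{2c\|H\|_F^2}{N}\sum_{t\ge0}\|\Phi_t\|^2 .
\]
The last sum is finite and independent of $N$. \qed

\subsection*{D. Proofs of Lemma~\ref{le:alt} and Proposition~\ref{pr:rew}}
For the lemma, consider the matrices $AX+BY+(AX+BY)^\tr$ with $X\succ0$ in $\Sp(R)$ and $Y\in\Sp(T)$. They form a convex cone. This cone contains no negative definite matrix, since scaling would otherwise give a feasible point. Separation and continuity give a nonzero $\Sigma\succeq0$ with $\Tr(\Sigma(AX+BY))\ge0$ for all $X\succeq0$ in $\Sp(R)$ and all $Y\in\Sp(T)$.

The choices $(X,Y)=(e_ie_i^\tr,0)$ and $(0,\pm e_je_i^\tr)$ give (a) and (b). For (c), take $X=(e_c+se_i)(e_c+se_i)^\tr$ and $Y=0$. Since $\Sigma e_c=0$, we obtain $s(\Sigma A)_{ic}+s^2(\Sigma A)_{ii}\ge0$ for all real $s$, so $(\Sigma A)_{ic}=0$. \qed

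For the proposition, feasibility implies solvability, which implies stabilizability. A reweighting of a reweighting is again a reweighting. It therefore suffices to show that a plant with infeasible $\mathcal P_{T,R}$ has an unstabilizable reweighting.

Take $\Sigma$ from Lemma~\ref{le:alt}, and let $\mathcal V=\{i:\Sigma_{ii}>0\}$. A generic vector $\xi$ in the range of $\Sigma$ has support exactly $\mathcal V$. Let $b$ be a column of $[A\ \ B]$. If $b$ has an adjustable entry in a row of $\mathcal V$, change that entry so that $\xi^\tr b=0$. Otherwise, $b$ belongs to an input or to a state outside $\mathcal V$. Then (b) or (c) gives $(\Sigma b)_i=0$ for every $i\in\mathcal V$ with $b_i\ne0$. Hence $b^\tr\Sigma b=0$, and $\xi^\tr b=0$ already holds. The resulting plant satisfies $\xi^\tr[A\ \ B]=0$, so it has an uncontrollable eigenvalue at zero. \qed

\subsection*{E. Proof of Theorem~\ref{th:fam}}
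We first justify Step 2. By summing elements of the cone of Step 1, we obtain a vector $\zeta$ in it that is positive exactly outside $\mathcal D\cup\mathcal N$. Let $\eta\ge0$ be supported in $\mathcal N$ and satisfy all usable inequalities. We claim that $\eta+t\zeta$ lies in the cone for large $t$. Inequalities with $i\notin\mathcal N$ hold for $t\zeta$, and adding $\eta$ only increases their right side. Usable inequalities do not involve the support of $\zeta$. Each remaining active inequality has $\gamma_{ic}\le0$, or has a right side that grows with $t$. This proves the claim, and the definition of $\mathcal N$ forces $\eta=0$.

By Farkas' lemma, $\sum y_{ic}g_{ic}\ge\mathbf 1$ for some $y\ge0$. Choose such a $y$ with minimal sum. The only positive entry of $g_{ic}$ is in position $i$, so slack in row $i$ would allow some $y_{ic}$ to be decreased. Equality therefore holds, and \eqref{eq:lp} is nonempty. A vertex has at most $|\mathcal N|$ positive entries, and each row needs at least one of its own. So there is exactly one for each $i$.

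The implication $3)\Rightarrow4)$ follows from Theorem~\ref{th:main}, and $4)\Rightarrow1)$ is immediate.

$1)\Rightarrow2)$: Suppose that the procedure fails. The cone of Step 1 then contains a nonzero $\xi$ that is positive exactly outside $\mathcal D$. We construct a plant in $\mathcal F$ with $\xi^\tr M=0$, which is not stabilizable.

For a state $c\notin\mathcal D$, put $M_{kc}=\overline m_{kc}$ for $k\ne c$, and $A_{cc}=-\sum_{k\ne c}\overline m_{kc}\xi_k/\xi_c$. Inequality \eqref{eq:ineq} for $(c,c)$ gives $A_{cc}\le a_c$.

For any other column $c$, put $l_i=\underline m_{ic}\xi_i$ and $h_i=\overline m_{ic}\xi_i$ for $i\notin\mathcal D$. Then $h_i\ge2l_i$, and $l_i\le\sum_{k\ne i}h_k$ by \eqref{eq:ineq}. We split these indices into two groups whose intervals $[\sum l_i,\sum h_i]$ intersect. Let $\ell=\sum_il_i$.

If some $l_i\ge\ell/3$, take $\{i\}$ as one group. This works because $l_i\le\sum_{k\ne i}h_k$ and $\sum_{k\ne i}l_k\le2l_i\le h_i$. Otherwise, add indices to one group until its lower sum first reaches $\ell/3$. Both lower sums then lie in $[\ell/3,2\ell/3]$, so both intervals contain $2\ell/3$.

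Choose magnitudes for which the two groups have equal values of $\sum|M_{ic}|\xi_i$, and give the groups opposite signs. Give the entries in rows of $\mathcal D$ any admissible values. Then $\xi^\tr Me_c=0$.

$2)\Rightarrow3)$: The output satisfies $TR\le T$. Every link from a parent $c\neq i$ to its child $i$ is reliable, so $T\le S$. Suppose that $\mathcal P_{T,R}$ is infeasible for some plant in $\mathcal F$. Take $\Sigma$ from Lemma~\ref{le:alt} and put $\xi_i=\sqrt{\Sigma_{ii}}$, so that $|\Sigma_{ik}|\le\xi_i\xi_k$.

We show by induction over the rounds that $\xi$ vanishes on $\mathcal D$. Assume this at the start of a round, and let $i\in\mathcal N$ have parent $c$. If $c=i$, condition (a) gives
\[
0\le a_i\xi_i^2+\sum_{k\ne i}\overline m_{ki}\xi_k\xi_i .
\]
If $c\ne i$, then either $c$ is an input that measures $i$, or $c\in\mathcal D$ and $R_{ic}=1$. By (b) or (c), $\sum_k\Sigma_{ik}M_{kc}=0$. Therefore
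\[
\underline m_{ic}\xi_i^2\le\sum_{k\ne i,c}\overline m_{kc}\xi_k\xi_i .
\]
In both cases \eqref{eq:ineq} holds: divide by $\xi_i$ if it is positive, and note that the inequality is trivial if $\xi_i=0$. Summing these inequalities with the weights $y_{ic}$ gives $\mathbf 1^\tr\xi_{\mathcal N}\le0$. So $\xi$ vanishes on $\mathcal N$ as well. At termination $\xi=0$, which contradicts $\Sigma\ne0$. \qed

\end{document}
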